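# The Price of an Auxiliary Variable in the Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The linearized alternating direction method (LADM) was proposed for low-rank representation partly because auxiliary variables were observed to slow down the alternating direction method (ADM). We determine how large this slowdown can be for convex programs with a constraint $x+By=c$. Suppose that $N$ iterations of LADM, with fixed parameters, halve the distance to the primal-dual solutions from every starting point. ADM with an auxiliary copy of $y$ has two constraints, and hence two penalties. With the best fixed pair of penalties, it needs $\Theta(N^{3/2})$ iterations in the worst case to do the same. If the ratio of the penalties may change at every iteration while their product stays fixed, the number becomes $\Theta(N^{6/5})$. The upper bounds hold for all closed proper convex objectives. For each large $N$, a single convex quadratic program gives both lower bounds, even when the penalties are chosen with full knowledge of it.

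## 1 Introduction

Many models in sparse and low-rank learning are convex programs of the form
$$
\min_{x,y}\ f(x)+g(y),\quad \text{s.t.}\quad x+By=c. \tag{1}
$$
Throughout, $f$ and $g$ are closed proper convex functions on Euclidean spaces, $B$ is linear, and a Karush-Kuhn-Tucker (KKT) point exists. Low-rank representation (LRR) [1] is the case in which $f$ is a multiple of the $l_{2,1}$ norm, $g$ is the nuclear norm, $c$ is the data matrix, and $B$ multiplies by that matrix.

The $y$-subproblem of ADM for (1) is usually hard, and there are two standard remedies. The LRR solver of Liu et al. [1] introduces an auxiliary variable $u$ and applies ADM to
$$
\min_{x,y,u}\ f(x)+g(y),\quad \text{s.t.}\quad x+Bu=c,\quad y=u. \tag{2}
$$
Lin, Liu and Su [2] linearize the subproblem instead, and combine this with an adaptive penalty. They argue that linearization saves iterations as well as matrix inversions, because (2) has more variables and constraints. Their evidence is experimental. The usual worst-case rates [3, 4] do not settle the matter, since they do not compare two methods on the same problem.

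We ask how many iterations can be saved by removing the auxiliary variable. Scale the problem so that both parameters of LADM equal one. Let the *weight* $\theta$ be the penalty on $y=u$ divided by the penalty on $x+Bu=c$. If LADM halves the distance to the KKT set in $N$ iterations from every starting point, then the worst-case number of iterations for ADM on (2) is as follows.

| Penalties of ADM | Iterations |
|---|---|
| fixed and equal | $\Theta(N^2)$ |
| fixed, with weight $\theta\ge1$ | $\Theta(\theta N+N^2/\theta)$ |
| fixed, with the best weight | $\Theta(N^{3/2})$ |
| fixed product, with the best sequence of weights | $\Theta(N^{6/5})$ |

In each row the lower bound holds for every value of the product of the penalties, and the upper bound is attained when the product is one.

Our work is motivated by [2] and adds to it in three respects. First, the slowdown is proved, and no choice of fixed penalties removes it. Second, its exact order is found, so the advantage of linearization over (2) cannot be improved. Third, varying the weight provably helps, and among schedules with a fixed product, one that switches only once is already optimal in order. Our hard problems are quadratic programs of the form (1). We do not claim that they occur among LRR instances.

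## 2 Alternating Direction Methods with and without an Auxiliary Variable

We write $C$ for absolute constants, which may change from line to line. A superscript $+$ marks the next iterate, and $\Delta z=z^+-z$.

Put $h(\lambda)=f^*(-\lambda)+\langle c,\lambda\rangle$. On pairs $z=(y,\lambda)$ define
$$
\Phi(z)=\partial g(y)\times\partial h(\lambda),\qquad Sz=(B^*\lambda,-By),\qquad T=\Phi+S .
$$
The operator $S$ is skew and $T$ is monotone. The zeros of $T$ are the KKT points of (1), with $x=c-By$. Let $d(z)$ be the Euclidean distance from $z$ to $T^{-1}(0)$. We say that a method *halves in $K$ steps* if $d(z_K)\le d(z_0)/2$ for every $z_0$.

### 2.1 Linearized ADM

LADM has a penalty and a linearization parameter $\eta\ge\|B\|^2$. Rescaling the objective and $y$ makes both equal to one. We do so from now on, so $\|B\|\le1$. The iteration, which is the one applied to LRR in [2] with the penalty held fixed, reads
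$$
\begin{aligned}
x^+&=\operatorname{prox}_f(c-By-\lambda),\\
y^+&=\operatorname{prox}_g\big(y-B^*(\lambda+x^++By-c)\big),\\
\lambda^+&=\lambda+x^++By^+-c .
\end{aligned}
$$
We denote it by $z^+=Uz$. It is equivalent to the primal-dual method of [5], and the following property is standard. Let $L(y,\lambda)=(0,By)$.

**Proposition 1.** *A step of LADM satisfies*
$$
q\in T(p),\qquad\text{where } q=z-z^+,\quad p=z^++Lq. \tag{3}
$$
*If $\delta$ denotes the difference between any two solutions of (3), then*
$$
\|\delta z\|^2-\|\delta z^+\|^2\ge(1-\|B\|)\|\delta q\|^2+2\langle\delta q,\delta p\rangle\ge0. \tag{4}
$$

**Proof.** Let $\hat\lambda=\lambda+x^++By-c$, so that $p=(y^+,\hat\lambda)$. The optimality conditions of the subproblems are $c-x^+\in\partial h(\hat\lambda)$ and $y-y^+-B^*\hat\lambda\in\partial g(y^+)$. They give (3). The left side of (4) equals $\|\delta q\|^2-2\langle L\delta q,\delta q\rangle+2\langle\delta q,\delta p\rangle$, and $2|\langle L\delta q,\delta q\rangle|\le\|B\|\|\delta q\|^2$. ∎

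### 2.2 ADM with a Weighted Auxiliary Constraint

Let $\beta>0$ be the geometric mean of the two penalties, and put $\alpha=\theta^{-1/2}$. The augmented Lagrangian of (2) is
$$
f(x)+g(y)+\langle\lambda,x+Bu-c\rangle+\langle\nu,y-u\rangle+\frac{\beta\alpha}{2}\|x+Bu-c\|^2+\frac{\beta}{2\alpha}\|y-u\|^2 .
$$
By *ADM* we mean the method that minimizes this function over $(x,y)$, then over $u$, and then sets
$$
\lambda^+=\lambda+\beta\alpha(x^++Bu^+-c),\qquad \nu^+=\nu+\frac\beta\alpha(y^+-u^+).
$$
Optimality in $u$ gives $\nu^+=B^*\lambda^+$ for all parameter values. We therefore start with $\nu=B^*\lambda$ and take $z=(u,\lambda)$ as the state.

Write $z^+=V_\alpha z$ for a step with $\beta=1$. This is Douglas-Rachford splitting of $\Phi+S$ (see [6]). Let $G=I+\alpha^2S^*S$, so that $\|z\|_G=\|z+\alpha Sz\|$.

**Proposition 2.** *Let $z^+=V_\alpha z$ and $q=z-z^+$. Then*
$$
p=(I+\alpha\Phi)^{-1}(z-\alpha Sz),\qquad z^+=p+\alpha Sq,\qquad \alpha^{-1}Gq\in T(p). \tag{5}
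$$
*Any two such steps satisfy $\|\delta z^+\|_G^2+\|\delta q\|_G^2\le\|\delta z\|_G^2$.*

**Proof.** Take $p=(y^+,\ \lambda+\alpha(x^++Bu-c))$. The first relation is the optimality condition in $(x,y)$, and the second restates the multiplier updates. The first relation gives $(I-\alpha S)(z-p)\in\alpha T(p)$. Since $z-p=(I+\alpha S)q$, the third follows.

Monotonicity now gives $\langle G\delta q,\ \delta z^+-\alpha S\delta q\rangle\ge0$. As $GS$ is skew, $\langle G\delta q,\delta z^+\rangle\ge0$, which is the last claim. ∎

### 2.3 Convergence Speed of ADM

The next proposition shows that ADM with a large weight follows the trajectory of LADM. The idea of comparing two discretizations of a monotone flow goes back to Crandall and Liggett [7].

**Proposition 3.** *Let $\alpha\le1$, $t\in T(p)$ and $v=\|t\|$. For every integer $n\ge1$,*
$$
\big\|V_\alpha^{\lceil n/\alpha\rceil}p-U^np\big\|\le(10\sqrt n+2\alpha^2n)\,v .
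$$

**Proof.** We first bound the step lengths. We have $p=(I+\alpha\Phi)^{-1}(p-\alpha Sp+\alpha t)$, and resolvents are nonexpansive. So (5) gives $\|p-V_\alpha p\|_G\le\alpha v$.

The pair $z=p+t-Lt$, $z^+=p-Lt$ solves (3). So (4) gives $\|Up-p+Lt\|\le2v$, and hence $\|p-Up\|\le3v$. By Propositions 1 and 2, all later steps of the two methods obey the same respective bounds.

Let $\varphi$ and $\psi$ be the piecewise linear curves with $\varphi(k\alpha)=V_\alpha^kp$ and $\psi(k)=U^kp$. Away from the breakpoints, (5) and (3) provide $t_1\in T(p_1)$ and $t_2\in T(p_2)$ such that
$$
\begin{aligned}
&\|\varphi'+t_1\|\le\alpha^2v, &&\|t_1\|\le2v, &&\|p_1-\varphi\|\le2v,\\
&\psi'=-t_2, &&\|t_2\|\le3v, &&\|p_2-\psi\|\le6v .
\end{aligned}
$$
Since $\langle p_1-p_2,t_1-t_2\rangle\ge0$, we obtain
$$
\tfrac12\big(\|\varphi-\psi\|^2\big)'\le40v^2+\alpha^2v\|\varphi-\psi\| .
$$
Thus $M=\max_{[0,n]}\|\varphi-\psi\|$ satisfies $M^2\le80nv^2+2\alpha^2nvM$, which gives $M\le(9\sqrt n+2\alpha^2n)v$. Finally, $V_\alpha^{\lceil n/\alpha\rceil}p$ is within $v$ of $\varphi(n)$. ∎

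We can now state the upper bounds. They also apply when LADM is known to be fast only near the KKT set.

**Theorem 4.** *Let $0<r\le\infty$, and suppose that $d(U^Nz)\le d(z)/2$ whenever $d(z)\le r$. In each of the following cases, ADM with $\beta=1$ satisfies $d(z_K)\le d(z_0)/2$ whenever $d(z_0)\le r/2$.*

**(1)** *The weight is a constant $\theta\ge1$, and $K\le C(\theta N+N^2/\theta)$ is a suitable number depending only on $N$ and $\theta$. In particular, $\theta=\sqrt N$ gives $K\le CN^{3/2}$.*

**(2)** *The weight is $1$ for $j$ steps and $N^{2/5}$ afterwards, where $j<K\le CN^{6/5}$ are suitable numbers depending only on $N$.*

The proof is in Appendix A. Repeating the $K$ steps gives linear convergence.

## 3 Problems on Which the Auxiliary Variable Slows Down ADM

In this section we show that Theorem 4 is sharp. The hard problem is a direct sum of small quadratic programs, and LADM solves each of them quickly.

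### 3.1 The Building Blocks

Let $H,P,D$ be real symmetric matrices of the same order, with $P\succeq0$. They define a *block*, which is the instance of (1) with
$$
B=\begin{pmatrix}H&D\\D&0\end{pmatrix},\qquad c=0,\qquad
g(y',y'')=\begin{cases}\frac12\langle y',Py'\rangle,&y''=0,\\+\infty,&\text{otherwise},\end{cases}\qquad f=g^* .
$$
Both $f$ and $g$ are convex quadratics restricted to subspaces, and $h=g$.

Let $n$ be a large real number and let $\gamma=1/n$. We use three types of blocks:

- **Type (a):** $H=\begin{pmatrix}\omega&\gamma\\\gamma&\omega\end{pmatrix}$ and $P=\operatorname{diag}(0,\gamma)$.
- **Type (b):** $H=\sqrt\gamma$ and $P=0$, of order one.
- **Type (c):** $H=0$ and $P=\gamma$, of order one.

We always require $\|H\|\le1/4$ and $\|D\|\le1/2$, so $\|B\|\le3/4$. In each type $P-iH$ is invertible, so the origin is the only KKT point.

**Proposition 5.** *On any direct sum of such blocks, $\|U^kz\|\le Ce^{-k/(Cn)}\|z\|$.*

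**Proof.** It suffices to treat one block. The first step does not increase $\|z\|$, and after it $y''=0$. Put $\zeta=y'+i\lambda'$. For all later steps, the first halves of the vectors in (3), written in complex form, satisfy
$$
q=\zeta-\zeta^+=(P-iH)p,\qquad p=\zeta^++iH\operatorname{Re}q .
$$
The second halves give $(\lambda'')^+=D\Delta y'$. So it is enough to prove the decay of $\zeta$. We have $\|\zeta^+\|\le2\|p\|$, and the computation behind (4) gives
$$
\|\zeta\|^2-\|\zeta^+\|^2\ge\tfrac34\|q\|^2+2p^*Pp. \tag{6}
$$
For types (b) and (c), the right side is at least $\frac34\gamma\|p\|^2$, which proves the claim.

For type (a) we add a cross term, as in the method of hypocoercivity [8]. Let $W(\zeta)=\operatorname{Im}(\zeta_1\bar\zeta_2)$, so that $|W(\zeta)|\le\frac12\|\zeta\|^2$. The derivative of $W$ at $p$ in the direction $q=(P-iH)p$ is
$$
\gamma\big(|p_1|^2-|p_2|^2+W(p)\big)\ge\gamma\big(\tfrac12\|p\|^2-2|p_2|^2\big).
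$$
Since $\|p-\zeta^+\|\le\frac14\|q\|$, this derivative differs from $W(\zeta)-W(\zeta^+)$ by at most $\frac34\|q\|^2$. Adding (6), we see that each step decreases $\|\zeta\|^2+W(\zeta)$ by at least $\frac\gamma2\|p\|^2\ge\frac\gamma8\|\zeta^+\|^2$. ∎

The matrix $D$ has no effect on this estimate. It does affect ADM.

**Proposition 6.** *On a block, write $u+i\lambda/\beta=(\zeta,\chi)$ and put*
$$
s=i(H\zeta+D\chi),\qquad A=\alpha(I+\alpha^2D^2)^{-1},\qquad \mathcal P\zeta=\beta^{-1}P\operatorname{Re}\zeta+i\beta P\operatorname{Im}\zeta .
$$
*Then a step of ADM is given by*
$$
\phi=\mathcal P(I+\alpha\mathcal P)^{-1}(\zeta+\alpha s),\qquad \Delta\zeta=A(iH\zeta^+-\phi),\qquad \chi^+=i\alpha D\Delta\zeta. \tag{7}
$$

**Proof.** Dividing $f$, $g$ and the multipliers by $\beta$ reduces to the case $\beta=1$. It replaces $P$ by $P/\beta$ in $g$ and by $\beta P$ in $h$.

In complex form $S=-iB$. The point $p$ in (5) therefore has first half $\zeta+\alpha s-\alpha\phi$ and second half zero. The two halves of $z^+=p+i\alpha B\Delta z$ read $\Delta\zeta=\alpha(s^+-\phi)$ and $\chi^+=i\alpha D\Delta\zeta$. Substituting $s^+=iH\zeta^+-\alpha D^2\Delta\zeta$ gives (7). ∎

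### 3.2 The Lower Bounds

In a block of type (a), the objective damps only the second coordinate. Under LADM both coordinates oscillate at the frequency $\omega$, so the error in the first passes to the second and is removed there. Under ADM the motion is multiplied by the matrix $A$, which can obstruct this transfer. A large weight makes $A$ nearly scalar, but also small. The following theorem shows that this conflict cannot be avoided.

**Theorem 7.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large integer $N$, there is a finite-dimensional convex quadratic program (1), with $\|B\|\le3/4$, on which LADM halves in $N$ steps and both statements below hold.*

**(1)** *For all fixed $\beta,\theta>0$, if ADM halves in $K$ steps, then*
$$
K\ge c_0\Big(\theta N+\frac{N^2}{1+\theta}\Big)\ge c_0N^{3/2}.
$$
*For $\theta=1$, the same bound holds for every prescribed sequence $\beta_k>0$.*

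**(2)** *For every fixed $\beta>0$ there is a starting point $z_0$ such that, for every sequence of weights $\theta_k>0$, ADM satisfies $d(z_K)>d(z_0)/2$ for all $K\le c_0N^{6/5}$.*

The proof is in Appendix B. In statement (2), neither the problem nor $z_0$ depends on the weights. It therefore covers every adaptive rule for choosing them. Theorems 4 and 7 together give the table in Section 1.

### 3.3 Comparison with Other Results

The closest comparisons that we know concern ADM with exact subproblems, and they favor it. Tang and Zhang [9] bound the rates of exact and linearized ADM and give examples where the former is faster. Liu, Xu and Yin [10] show that exact ADM corresponds to a preconditioner that minimizes an ergodic upper bound for the primal-dual method. Our results address the opposite direction, for the reformulation (2). They do not exclude problems on which ADM is much faster than LADM.

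Linear convergence of these methods is commonly derived from an error bound, as in the recent work of Ding, Lu and Yang [11] on conic programs. Halving in $N$ steps implies an error bound with constant $O(N)$. The upper bound $O(N^2)$ for $\theta=1$ then follows routinely from the residual estimates of [3, 4], and we claim no novelty for it. The exponents $3/2$ and $6/5$ use the trajectory of LADM itself, through Proposition 3. We know of no earlier form of these two bounds or of the matching examples.

## 4 Conclusions

For problems of the form (1), we have determined how many iterations an auxiliary variable can cost. In the worst case, $N$ iterations of LADM correspond to $\Theta(N^2)$ iterations of ADM with equal penalties, to $\Theta(N^{3/2})$ with the best fixed penalties, and to $\Theta(N^{6/5})$ with the best schedule of fixed product. The weights that attain the last two bounds depend on $N$.

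The lower bounds concern the plain iteration, without averaging, restarts or momentum. Two questions remain open: what happens when both penalties vary freely, and how large the slowdown can be on LRR itself.

## Appendix A: Proof of Theorem 4

Let $\alpha_1,\alpha_2\le1$. Run $j$ steps of $V_{\alpha_1}$, followed by $m=\lceil2N/\alpha_2\rceil$ steps of $V_{\alpha_2}$. In both phases $I\preceq G\preceq2I$. Put $d_0=d(z_0)$.

By Proposition 2, $d(z_j)\le\sqrt2\,d_0$. Moreover, the $G$-norms of the first $j$ steps are nonincreasing, and their squares sum to at most $2d_0^2$. Applying (5) to the last of these steps gives $t\in T(p)$ with
$$
v=\|t\|\le\frac{2d_0}{\alpha_1\sqrt j},\qquad \|z_j-p\|\le v .
$$

Choose
$$
j=\big\lceil C\alpha_1^{-2}(N+\alpha_2^4N^2)\big\rceil,
$$
with $C$ so large that $(16\sqrt N+4\alpha_2^2N)v\le d_0/8$. Then $d(p)\le2d_0\le r$, and the hypothesis gives $d(U^{2N}p)\le(\sqrt2\,d_0+v)/4$. Proposition 2 gives $\|z_{j+m}-V_{\alpha_2}^mp\|\le\sqrt2\,v$. By Proposition 3 with $n=2N$,
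$$
d(z_{j+m})\le\frac{\sqrt2}{4}d_0+(16\sqrt N+4\alpha_2^2N)v\le\frac12d_0 .
$$

For statement (1), take $\alpha_1=\alpha_2=\theta^{-1/2}$. Then $j+m\le C(\theta N+N^2/\theta)$. For statement (2), take $\alpha_1=1$ and $\alpha_2=N^{-1/5}$. Then $j+m\le CN^{6/5}$. ∎

## Appendix B: Proof of Theorem 7

Let $n=N/C_1$, where the absolute constant $C_1$ is so large that Proposition 5 gives halving in $N$ steps. The problem is the direct sum of the finitely many blocks chosen in steps 1 and 2. For large $N$, all of them satisfy the norm conditions of Section 3.1. ADM acts on each block separately, and a block started at zero stays there.

Step 1 proves statement (1). Steps 2 to 5 prove statement (2).

**1. Fixed parameters.** With fixed parameters ADM is a linear map. If its spectral radius is at least $(1+\kappa)^{-1/2}$, then halving takes at least $1/\kappa$ steps.

Include a block of type (b) with $D=1/2$. By (7), $\zeta^+=(1-iA\sqrt\gamma)^{-1}\zeta$, where $A=\alpha/(1+\alpha^2/4)\le\min(\alpha,4/\alpha)$. Hence
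$$
K\ge n\max\Big(\theta,\frac1{16\theta}\Big).
$$
This proves the required bound unless $\theta\in J=[1/n,\sqrt n]$. On $J$ it remains to show that $K\ge n^2/(65\theta)$.

For $\theta_0\in J$, consider the block of type (a) with
$$
D=\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad \omega=(8\theta_0+1)\gamma,\qquad\text{so that}\quad H=8\gamma(\theta_0I+D^2).
$$
When $\theta=\theta_0$, we have $AH=8\gamma\sqrt{\theta_0}\,I$. Suppose that
$$
\zeta\in\mathbb Ce_1,\qquad \chi=-8\gamma D\zeta. \tag{8}
$$
Then $s=8i\gamma\theta_0\zeta\in\mathbb Ce_1$, so $\phi=0$. By (7),
$$
\zeta^+=(1-8i\gamma\sqrt{\theta_0})^{-1}\zeta,\qquad \chi^+=-8\gamma D\zeta^+ .
$$
Thus the real plane (8) is invariant, and the spectral radius is at least $(1+64\gamma^2\theta_0)^{-1/2}$.

The map (7) depends on $\beta$ only through the two nonzero diagonal entries of the real-linear map $\alpha\mathcal P(I+\alpha\mathcal P)^{-1}$. Regard these entries as free parameters in $[0,1]^2$. The computation above holds for all of their values.

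The spectral radius is continuous and $[0,1]^2$ is compact. So $\theta_0$ has an open neighborhood on which the spectral radius of this block exceeds $(1+65\gamma^2\theta)^{-1/2}$ for every $\beta$. Finitely many such neighborhoods cover $J$. We include the corresponding blocks, which gives $K\ge n^2/(65\theta)$ on $J$.

We also include the block with $\theta_0=1$. In the variables $(u,\lambda)$, the plane (8) does not depend on $\beta$. Every step with $\theta=1$ acts on it with determinant $(1+64\gamma^2)^{-1}$. A linear map of a plane with norm at most $1/2$ has determinant at most $1/4$. Hence $K\ge n^2/64$ for every sequence $\beta_k$. This completes statement (1).

**2. Blocks for variable weights.** Let $\Omega=n^{-3/5}$. We include two further groups of blocks:

- one block of type (c) with $D=1/2$;
- one block of type (a) with $D=\operatorname{diag}(1/4,1/2)$ for each $\omega=\Omega(1+l/\lceil n^3\rceil)$, where $0\le l<\lceil n^3\rceil$.

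If $\beta\notin[n^{-1/5},n^{1/5}]$, call the first group *active*. Otherwise call the second group active. Each active block starts from $\chi=0$, with $\zeta=e_1$ if $\beta\ge1$ and $\zeta=ie_1$ if $\beta<1$. All other blocks start from zero.

Fix any weights and any $K$ such that $\varepsilon=K\Omega^2$ is below a small absolute constant. We have $d(z)^2\ge\min(1,\beta^2)\sum\|\zeta\|^2$, where the sum is over the active blocks, and equality holds at $z_0$. So it suffices to show that the mean of $\|\zeta\|^2$ over the active blocks exceeds $1/4$ at time $K$.

On a given active block, let $R$ be the maximum of $\|\zeta\|$ over the times $0,\dots,K$. From (7),
$$
\begin{aligned}
\phi&=(I+\alpha\mathcal P)^{-1}\,\mathcal P\zeta+\alpha\mathcal P(I+\alpha\mathcal P)^{-1}s,\\
s^+&=(I-\alpha D^2A)\,iH\zeta^++\alpha D^2A\,\phi .
\end{aligned} \tag{9}
$$
Since $P$ and $D$ are diagonal, both formulas are convex combinations in each real coordinate. Initially $s=iH\zeta$. By induction, every real coordinate of $s$ and $\phi$ is bounded in absolute value by the maximum of $\|H\zeta\|$ and $\|\mathcal P\zeta\|$ over the times $0,\dots,K$.

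Suppose that the block of type (c) is active. Its real and imaginary parts evolve separately. On the nonzero part, $\mathcal P$ multiplies by $\gamma\min(\beta,\beta^{-1})\le\Omega^2$. As $A\le1$, we get $|\Delta\zeta|\le\Omega^2R$. So $R\le1+\varepsilon R$, and $|\zeta|\ge1-\varepsilon R>1/2$ at time $K$. From now on we may assume that $n^{-1/5}\le\beta\le n^{1/5}$.

**3. An energy estimate.** On an active block, $A=\operatorname{diag}(a,b)$ with
$$
a=\frac{\alpha}{1+\alpha^2/16}\le2,\qquad b=\frac{\alpha}{1+\alpha^2/4}\le1,\qquad a-b=\frac3{16}\alpha ab\ge\frac3{16}b^3. \tag{10}
$$
These numbers depend on the iteration index $k$, which we often omit, but not on $\omega$.

The map $\mathcal P$ acts on the second coordinate as $\zeta_2\mapsto\Gamma\zeta_2+\Gamma'\bar\zeta_2$, where
$$
\Gamma=\tfrac\gamma2(\beta^{-1}+\beta)\in[\gamma,n^{-4/5}],\qquad \Gamma'=\tfrac\gamma2(\beta^{-1}-\beta),\qquad|\Gamma'|\le\Gamma .
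$$
Thus $\|H\|$ and $\|\mathcal P\|$ are $O(\Omega)$. By (9) and (7), $s$, $\phi$ and $\Delta\zeta$ are $O(\Omega R)$. We also have
$$
A(\phi-\mathcal P\zeta)=\alpha A\,\mathcal P(I+\alpha\mathcal P)^{-1}(s-\mathcal P\zeta),\qquad\|\alpha A\|\le16 .
$$
Therefore, uniformly in the weights,
$$
\Delta\zeta=A(iH-\mathcal P)\zeta+O(\Omega^2R).
$$

Put $\xi=\zeta_1+(\gamma/\omega)\zeta_2$, and define the real-linear map $\mathcal L\rho=(i\omega-\Gamma)\rho-\Gamma'\bar\rho$ on $\mathbb C$. Since $\gamma^2/\omega\le\gamma\Gamma/\omega\le\Omega^2$, we obtain
$$
\Delta\xi=ia\omega\xi+ib\gamma\zeta_2+O(\Omega^2R),\qquad \Delta\zeta_2=b\mathcal L\zeta_2+ib\gamma\xi+O(\Omega^2R). \tag{11}
$$

The energy $\mathcal E=|\xi|^2+|\zeta_2|^2$ starts at $1$ and lies between $\frac12\|\zeta\|^2$ and $2\|\zeta\|^2$. The coupling terms of (11) cancel in its increment, so
$$
-4\Gamma b|\zeta_2|^2-C\Omega^2R^2\le\Delta\mathcal E\le C\Omega^2R^2 .
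$$
The upper bound gives $R^2\le2+C\varepsilon R^2$, so $R\le2$. The lower bound then gives
$$
\mathcal E_K\ge1-C\varepsilon-4\sum_{k<K}\Gamma b_k|\zeta_{2,k}|^2. \tag{12}
$$

**4. The response of the second coordinate.** Define $w_0=0$ and
$$
w_{k+1}=e^{-i\omega(a_k-b_k)}\big((1-\Gamma b_k)w_k+\gamma b_k\big),\qquad F(\omega)=\sum_{k<K}\Gamma b_k|w_k|^2 .
$$
Since $\gamma\le\Gamma$, we have $|w_k|\le1$. Moreover,
$$
\Delta w=-i\omega(a-b)w-\Gamma bw+\gamma b+O(\Omega^2).
$$

Let $\rho=\zeta_2-iw\xi$. It is bounded and starts at zero. By (11),
$$
\Delta\rho=b\mathcal L\rho-b\Gamma'\,\overline{iw\xi}+b\gamma w\zeta_2+O(\Omega^2)=b\mathcal L\rho+O(\Gamma b|w|)+O(\Omega^2).
$$
The quadratic form $Q(\rho)=|\rho|^2+(\Gamma'/\omega)\operatorname{Im}(\rho^2)$ lies between $\frac12|\rho|^2$ and $\frac32|\rho|^2$. Its derivative at $\rho$ in the direction $\mathcal L\rho$ is exactly $-2\Gamma Q(\rho)$. As $\Delta\rho=O(\Omega)$,
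$$
\Delta Q\le-\Gamma b|\rho|^2+C\Gamma b|w||\rho|+C\Omega^2\le-\tfrac12\Gamma b|\rho|^2+C\Gamma b|w|^2+C\Omega^2 .
$$
Summing gives $\sum_{k<K}\Gamma b_k|\rho_k|^2\le CF(\omega)+C\varepsilon$. Since $|\zeta_2|\le|\rho|+C|w|$, inequality (12) becomes
$$
\mathcal E_K\ge1-C\varepsilon-CF(\omega). \tag{13}
$$

**5. Averaging over the frequency.** Let $\tau_j=\sum_{l<j}(a_l-b_l)$ and $\Pi_{jk}=\prod_{j<l<k}(1-\Gamma b_l)$. Then
$$
|w_k|=\Big|\sum_{j<k}\gamma b_j\Pi_{jk}e^{i\omega\tau_j}\Big|,\qquad \sum_{j<k<K}\Gamma b_k\Pi_{jk}\le1, \tag{14}
$$
where the second sum telescopes.

Partition $\{0,\dots,K-1\}$ into groups $\mathcal I$ of consecutive indices according to the value of $\lfloor\Omega\tau_j\rfloor$. For any numbers $m_j\ge0$ we have the following form of Gallagher's mean value estimate [12]:
$$
\frac1\Omega\int_\Omega^{2\Omega}\Big|\sum_jm_je^{i\omega\tau_j}\Big|^2d\omega\le C\sum_{j,l}m_jm_le^{-\Omega^2(\tau_j-\tau_l)^2/4}\le C\sum_{\mathcal I}\Big(\sum_{j\in\mathcal I}m_j\Big)^2 .
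$$
For the first inequality, bound the indicator of $[\Omega,2\Omega]$ by $e^{4-\omega^2/\Omega^2}$ and integrate over $\mathbb R$. For the second, bound the product of two group sums by the mean of their squares, and sum the Gaussian tails.

Apply this estimate to each $w_k$, and put $\sigma_{\mathcal I}=\gamma\sum_{j\in\mathcal I}b_j$. Using $\Pi_{jk}\le1$ and (14), we get
$$
\frac1\Omega\int_\Omega^{2\Omega}F(\omega)\,d\omega\le C\sum_{\mathcal I}\sigma_{\mathcal I}\sum_{j\in\mathcal I}\gamma b_j\sum_{j<k<K}\Gamma b_k\Pi_{jk}\le C\sum_{\mathcal I}\sigma_{\mathcal I}^2 .
$$

Within one group, $\sum_{j\in\mathcal I}(a_j-b_j)\le\Omega^{-1}+2$. So (10) gives $\sum_{j\in\mathcal I}b_j^3\le C/\Omega$. By Hölder's inequality and the identity $\gamma\Omega^{-1/3}=\Omega^{4/3}$,
$$
\sigma_{\mathcal I}\le C\gamma\Omega^{-1/3}|\mathcal I|^{2/3}=C\big(|\mathcal I|\,\Omega^2\big)^{2/3}.
$$
Since $\sum_{\mathcal I}|\mathcal I|=K$, it follows that $\sum_{\mathcal I}\sigma_{\mathcal I}^2\le C\varepsilon^{4/3}$.

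It remains to pass from the integral to our finite set of frequencies. The recursion for $w_k$ gives $|\partial w_k/\partial\omega|\le2K$, so $|F'|\le4K^2$. The mean of $F$ over the active blocks therefore differs from its integral mean by at most $4K^2\Omega n^{-3}\le C\varepsilon$.

By (13), the mean of $\mathcal E_K$ over the active blocks is at least $1-C\varepsilon$, which exceeds $1/2$ when $\varepsilon$ is small. Hence the mean of $\|\zeta\|^2$ at time $K$ exceeds $1/4$. As $\varepsilon=Kn^{-6/5}$, this proves statement (2). ∎
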